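# A short proof of the quadratic-exponential growth rate formula for linear quantum networks below the divergence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable translation invariant networks of linear quantum stochastic systems with vacuum inputs, in their invariant state. Vladimirov and Petersen expressed the growth rate of a quadratic-exponential functional (QEF) of such a network as a log-determinant integral. We give a short proof of their formula for every risk sensitivity parameter below the threshold at which the QEF of large space-time windows becomes infinite. The proof rests on Mehler's formula and one resolvent identity, and needs no nondegeneracy of the commutator kernel. The restriction on the parameter is a necessary correction. Two examples which satisfy the original hypotheses show that the QEF can be infinite, and that at the threshold it can be finite but grow faster than the formula predicts.

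*Keywords:* quantum stochastic network; Gaussian state; quadratic-exponential functional; Szegő limit theorem.

*AMS Subject Classification:* 81S22, 81S25, 47B35, 60G15.

## 1. Introduction

Lattices of identical open quantum oscillators are tractable models of spatially homogeneous quantum media. Large excursions of their variables $Z_j(t)$, over a finite set of sites $G\subset\mathbb Z^\nu$ and a time interval $[0,T]$, are controlled by the quadratic-exponential functional (QEF)
$$
\Xi_{\theta,G,T}:=\mathbf E\exp\Big(\frac\theta2\int_0^T\sum_{j\in G}Z_j(t)^{\rm T}Z_j(t)\,dt\Big),\qquad\theta>0 .
$$
Let the network be stable, driven by vacuum fields and in its invariant state, and let $\Phi+i\Psi$ be the quantum spectral density of $Z$. The main theorem of Vladimirov and Petersen [1, Theorem 8.1] asserts that
$$
\lim_{G\to\infty}\frac1{\#G}\lim_{T\to\infty}\frac1T\ln\Xi_{\theta,G,T}=\Upsilon(\theta):=-\frac1{2(2\pi)^{\nu+1}}\int_{\mathbb T^\nu\times\mathbb R}\ln\det D_\theta\,d\sigma\,d\lambda,\tag{1.1}
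$$
where $D_\theta:=\cos(\theta\Psi)-\theta\Phi\operatorname{sinc}(\theta\Psi)$. Its hypotheses are that the commutator operator of $Z$ on $G\times[0,T]$ is injective for all large $G$ and $T$, and that
$$
\theta\sup_{\sigma,\lambda}\lambda_{\max}\big(\Phi\operatorname{tanc}(\theta\Psi)\big)<1 .\tag{1.2}
$$
Here $\operatorname{sinc}z=(\sin z)/z$ and $\operatorname{tanc}z=(\tan z)/z$.

**In this generality the theorem is false**, because (1.2) does not make the QEF finite. We therefore prove a corrected statement. Let $\theta_c$ be the supremum of those $\theta$ for which the QEF is finite on all large windows, as defined precisely in Section 5.

- For $0<\theta<\theta_c$, formula (1.1) holds. Injectivity is not needed, and (1.2) is a consequence (Theorem 5.1). This range includes every $\theta>0$ with $\theta\sup\|\Phi\|<1$.
- For $\theta>\theta_c$, there is no finite rate. Both hypotheses of [1] can nevertheless hold (Proposition 6.1).
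- For $\theta=\theta_c$, formula (1.1) can fail even when both hypotheses hold and every $\Xi_{\theta,G,T}$ is finite (Proposition 6.2).

The argument in [1] imports a finite-horizon determinant formula from Vladimirov, Petersen and James [2]. It then expands the logarithm and the tangent in power series of two noncommuting operators. The resulting products are averaged term by term, with one lemma for time and another for space. We instead write the QEF in terms of scalar functions of single self-adjoint operators. One estimate on space-time then gives the limit, without series or multiple convolutions. We also prove the determinant formula, so no result of [1] or [2] is assumed.

Several ideas are borrowed. Diagonalising the commutator kernel and averaging over auxiliary Gaussian variables is the method of [2]. We apply it at negative $\theta$, where the exponentials are bounded, and continue analytically. The compression estimate of Section 4 is of a standard type in Szegő theory; see Widom [3], Laptev and Safarov [4], Sobolev [5], and Böttcher and Otte [6]. Related limit theorems for quasi-free lattice states, based on polynomial approximation, appear in [7, 8]. The insufficiency of (1.2) has a classical analogue in the outlying eigenvalues of products of Toeplitz matrices, studied by Bercu, Bony and Bruneau [9]. They also use strong convergence of truncations, as we do in Section 5.

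Section 2 describes the model. Sections 3 and 4 prove the two lemmas from which Section 5 deduces the theorem. Section 6 and the Appendix contain the counterexamples and play no part in that proof. Section 7 concludes.

## 2. The Network and Its Invariant Gaussian State

Each site $j\in\mathbb Z^\nu$ carries a vector $X_j$ of $n$ self-adjoint variables with $[X_j,X_k^{\rm T}]=2i\delta_{jk}\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. It also carries an $m$-channel quantum Wiener process $W_j$ in the vacuum state, with
$$
dW_j\,dW_k^{\rm T}=\delta_{jk}(I+iJ_m)\,dt,\qquad J_m:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
$$
The dynamics and the $q$-component performance variables $Z_j$ are given by
$$
dX=AX\,dt+B\,dW,\qquad Z=SX .
$$
Here $A,B,S$ are real block Toeplitz matrices with absolutely summable blocks. Their spatial Fourier transforms are $\mathcal A(\sigma)=\sum_\ell e^{-i\ell^{\rm T}\sigma}A_\ell$, and likewise $\mathcal B,\mathcal S$. Physical realizability requires
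$$
\mathcal A\Theta+\Theta\mathcal A^*+\mathcal BJ_m\mathcal B^*=0 .\tag{2.1}
$$
Output fields do not affect the QEF. Under (2.1), a realizable output $dY=CX\,dt+dW$ always exists, with $\mathcal C^*=-\Theta^{-1}\mathcal BJ_m$.

We assume stability, meaning that $\mathcal A(\sigma)$ is Hurwitz for all $\sigma\in\mathbb T^\nu$. By compactness of the torus, $\|e^{tA}\|$ decays exponentially. An initial state with bounded covariance is therefore forgotten, and the invariant regime is the stationary solution $X(t)=\int_{-\infty}^te^{(t-\tau)A}B\,dW(\tau)$. Put
$$
F:=\mathcal S(\sigma)(i\lambda I-\mathcal A(\sigma))^{-1}\mathcal B(\sigma),\qquad\Phi:=FF^*,\qquad\Psi:=FJ_mF^* .
$$
These functions are continuous, and
$$
\|\Phi(\sigma,\lambda)\|+\|\Psi(\sigma,\lambda)\|\le c/(1+\lambda^2).\tag{2.2}
$$

Let $\Gamma:=\mathbb Z^\nu\times\mathbb R$. Let $V,L$ be the real convolution operators on $L^2(\Gamma,\mathbb C^q)$ with symbols $\Phi,\Psi$. Then $V\succeq0$, and $H:=iL$ is self-adjoint. For real $f$, the variables $Z(f):=\int_\Gamma f^{\rm T}Z$ are Wiener integrals, that is, field operators on Fock space. They obey the Weyl relations, with
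$$
[Z(f),Z(f')]=2i\langle f,Lf'\rangle,\qquad\mathbf Ee^{iZ(f)}=e^{-\langle f,Vf\rangle/2}.\tag{2.3}
$$
Sections 3–5 use only these properties of $Z,\Phi,\Psi$, and apply also when $\nu=0$.

A *window* is a set $\Omega=G\times[0,T]$ with $G$ finite and nonempty. Its measure is $|\Omega|=T\#G$. We write $P$ for multiplication by its indicator, and $K_\Omega$ for $PKP$ acting on $L^2(\Omega,\mathbb C^q)$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

If a convolution operator $K$ has a bounded integrable Hermitian symbol $\kappa$, then $K_\Omega$ is of trace class and
$$
\operatorname{Tr}K_\Omega=\frac{|\Omega|}{(2\pi)^{\nu+1}}\int\operatorname{Tr}\kappa\,d\sigma\,d\lambda .\tag{2.4}
$$
For $K\succeq0$ this is Plancherel's identity for $\|K^{1/2}P\|_2^2$. In general, split $K$ into its positive and negative parts.

## 3. Finite-Horizon Determinant Formula

For a real orthonormal basis $(e_k)$ of $L^2(\Omega,\mathbb C^q)$, we have
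$$
Q:=\frac12\int_\Omega Z^{\rm T}Z=\frac12\sum_kZ(e_k)^2,\qquad\Xi_{\theta,\Omega}:=\Xi_{\theta,G,T}=\mathbf Ee^{\theta Q}\in[1,\infty].
$$
The sum is understood as a closed quadratic form. Its value at a vector $\psi$ is half the squared Hilbert–Schmidt norm of $f\mapsto Z(f)\psi$, so it does not depend on the basis. It is finite on finite-particle vectors because $\operatorname{Tr}V_\Omega<\infty$.

Define two even functions, holomorphic near the real axis, and a self-adjoint operator:
$$
g_\theta(x):=\theta x\coth\theta x,\qquad h_\theta(x):=\ln\frac{\sinh\theta x}{\theta x},\qquad M_{\theta,\Omega}:=g_\theta(H_\Omega)-\theta V_\Omega .
$$
Note that $g_\theta\ge g_\theta(0)=1$ on $\mathbb R$, and $h_\theta(0)=0$.

**Lemma 3.1.** *For $\theta>0$, the QEF $\Xi_{\theta,\Omega}$ is finite if and only if $M_{\theta,\Omega}\succ0$. In that case*
$$
-2\ln\Xi_{\theta,\Omega}=\operatorname{Tr}h_\theta(H_\Omega)+\operatorname{Tr}\ln M_{\theta,\Omega}.\tag{3.1}
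$$

*Proof.* Since $H_\Omega$ and $V_\Omega$ are of trace class, the Fredholm determinant
$$
d(z):=\det\Big(\cosh zH_\Omega-V_\Omega\frac{\sinh zH_\Omega}{H_\Omega}\Big)
$$
is entire. We first show that $\mathbf Ee^{-sQ}=d(-s)^{-1/2}$ for $s>0$.

The compact real antisymmetric operator $L_\Omega$ splits $L^2(\Omega,\mathbb R^q)$ into orthogonal invariant planes and null lines. By (2.3), variables from different summands commute. A plane gives a pair $\xi,\eta$ with $[\xi,\eta]=2i\omega$, where $\omega>0$ and $\pm\omega$ are the corresponding eigenvalues of $H_\Omega$. Mehler's formula states that
$$
e^{-s(\xi^2+\eta^2)/2}=\frac1{\cosh s\omega}\operatorname{Av}e^{i(\alpha\xi+\beta\eta)},
$$
where the average is over independent centred normal variables $\alpha,\beta$ of variance $\tanh(s\omega)/\omega$. Indeed, for $\xi=x$ and $\eta=-2i\omega\partial_x$, both sides have the harmonic oscillator heat kernel
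$$
(4\pi\omega\sinh2s\omega)^{-1/2}\exp\Big(-\frac{(x+y)^2\tanh s\omega+(x-y)^2\coth s\omega}{8\omega}\Big).
$$
On a null line, $e^{-s\xi^2/2}=\operatorname{Av}e^{i\alpha\xi}$ with variance $s$.

Let $Q'$ be the part of $Q$ coming from finitely many summands, and let $H',V'$ be the compressions to their span. Let $f$ be a centred Gaussian vector in that span with covariance $\tanh(sH')/H'$. Multiplying the above identities and using (2.3) gives
$$
\mathbf Ee^{-sQ'}=\frac{\operatorname{Av}e^{-\langle f,V'f\rangle/2}}{\sqrt{\det\cosh sH'}}=\det\Big(\cosh sH'+V'\frac{\sinh sH'}{H'}\Big)^{-1/2}.
$$
Now let the span increase to the whole space. The right side tends to $d(-s)^{-1/2}$. The left side tends to $\mathbf Ee^{-sQ}$, because increasing nonnegative closed forms with a densely defined limit converge in the strong resolvent sense [10, Theorem S.14].

Let $\theta_0\in[0,\infty]$ be the abscissa of convergence of $\mathbf Ee^{zQ}$. By analytic continuation,
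$$
(\mathbf Ee^{zQ})^2\,d(z)=1,\qquad\operatorname{Re}z<\theta_0 .
$$
By Landau's theorem [11, Ch. II, Theorem 5b], the Laplace transform of a positive measure is singular at its abscissa of convergence, if this is finite. Hence a finite $\theta_0$ is a zero of $d$, since otherwise a branch of $d^{-1/2}$ would continue the transform past it. The QEF then tends to infinity as $\theta\uparrow\theta_0$. Thus $\Xi_{\theta,\Omega}$ is finite exactly when $d$ has no zero in $[0,\theta]$, and it then equals $d(\theta)^{-1/2}$.

Finally, $d(\theta)=e^{\operatorname{Tr}h_\theta(H_\Omega)}\det M_{\theta,\Omega}$. The operator $M_{\theta,\Omega}$ is norm continuous in $\theta$ and equals $I$ at $\theta=0$, while $M_{\theta,\Omega}/\theta$ decreases with $\theta$. So $d$ has no zero in $[0,\theta]$ exactly when $M_{\theta,\Omega}\succ0$. ∎

## 4. Compression of Convolution Operators

As in [1], the notation $G\to\infty$ means that
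$$
\Delta_G(\ell):=\frac{\#(G\setminus(G+\ell))}{\#G}\to0\qquad\text{for every }\ell\in\mathbb Z^\nu .
$$
We write $\Omega\to\infty$ when $G\to\infty$ and $T\to\infty$ jointly. For $\nu=0$ this just means $T\to\infty$.

**Lemma 4.1.** *Let $K$ be a self-adjoint convolution operator with square integrable symbol and spectrum in a compact interval $[a,b]$. If $f$ is holomorphic near $[a,b]$, then*
$$
\|f(K)_\Omega-f(K_\Omega)\|_1=o(|\Omega|),\qquad\Omega\to\infty .
$$

*Proof.* Put $E:=(I-P)KP$. For $z\notin[a,b]$, let $\mathcal R:=(z-K)^{-1}$, and let $r$ be $(z-K_\Omega)^{-1}$ extended by zero. From $(z-K)r=P-Er$ and $r(z-K)=P-rE^*$ we get
$$
\mathcal RP=r+\mathcal REr,\qquad P\mathcal R=r+rE^*\mathcal R .
$$
Since $rE=0$, these combine to give
$$
P\mathcal RP-r=rE^*\mathcal REr .\tag{4.1}
$$
Cauchy's formula on a fixed contour around $[a,b]$ now yields
$$
\|f(K)_\Omega-f(K_\Omega)\|_1\le c\,\|E\|_2^2,\tag{4.2}
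$$
with $c$ independent of $\Omega$. If $k\in L^2(\Gamma)$ is the kernel of $K$, then
$$
\frac{\|E\|_2^2}{|\Omega|}=\int_\Gamma\|k(x)\|_2^2\,\frac{|(\Omega+x)\setminus\Omega|}{|\Omega|}\,dx .
$$
At $x=(\ell,t)$, the last fraction is at most $\min(1,\Delta_G(\ell)+|t|/T)$. The integral tends to zero by dominated convergence. ∎

## 5. Spatio-Temporal Growth Rate

Fix any sequence $G\to\infty$. Call $\theta>0$ *admissible* if, for all but finitely many $G$ in the sequence, $\Xi_{\theta,G,T}<\infty$ for all sufficiently large $T$. How large $T$ must be may depend on $G$. Admissibility is necessary for the left side of (1.1) to exist as a finite number.

Let $\theta_c\le\infty$ be the supremum of the admissible values. Since $M_{\theta,\Omega}\succeq(1-\theta\|V\|)I$, Lemma 3.1 gives
$$
\theta_c\ge\theta_*:=1/\sup\|\Phi\| .\tag{5.1}
$$

**Theorem 5.1.** *Let the network be stable, driven by vacuum fields and in its invariant state, and let $0<\theta<\theta_c$. Then (1.2) holds, the inner limit in (1.1) exists for all but finitely many $G$ in the sequence, and (1.1) holds.*

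*Proof.* Choose an admissible $\vartheta>\theta$. Write $g=g_\theta$, $h=h_\theta$, $M=M_{\theta,\Omega}$, and introduce the convolution operator
$$
N:=g(H)-\theta V .
$$
In the first two steps, $\Omega\to\infty$ is any sequence of windows with $\Xi_{\vartheta,\Omega}<\infty$.

*Positivity.* Lemma 3.1 gives $\vartheta V_\Omega\preceq g_\vartheta(H_\Omega)$. The continuous function
$$
g(x)-\frac\theta\vartheta g_\vartheta(x)=\theta x(\coth\theta x-\coth\vartheta x)
$$
is positive on $\mathbb R$, with value $1-\theta/\vartheta$ at zero. Let $\varepsilon>0$ be its minimum over $|x|\le\|H\|$. Then $M\succeq\varepsilon I$.

For any cube $\Lambda$, the fraction of sites $j\in G$ with $j+\Lambda\not\subset G$ is at most $\sum_{\ell\in\Lambda}\Delta_G(-\ell)$, which tends to zero. We can therefore translate the windows in space and time so that $P\to I$ strongly. Then $g(PHP)\to g(H)$ strongly, and the inequality $P(g(PHP)-\theta V)P\succeq\varepsilon P$ passes to the limit. Thus
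$$
M\succeq\varepsilon I,\qquad N\succeq\varepsilon I .\tag{5.2}
$$
The symbol of $N$ is $g(i\Psi)-\theta\Phi$, and $\operatorname{tanc}(\theta\Psi)=g(i\Psi)^{-1}$. So the left side of (1.2) is at most $1-\varepsilon/\|g(H)\|$.

*The joint limit.* By (5.2), every operator on the segment from $M$ to $N_\Omega$ is at least $\varepsilon I$. Differentiating $\ln\det$ along this segment and applying Lemma 4.1 gives
$$
|\operatorname{Tr}\ln M-\operatorname{Tr}\ln(N_\Omega)|\le\varepsilon^{-1}\|M-N_\Omega\|_1=\varepsilon^{-1}\|g(H_\Omega)-g(H)_\Omega\|_1=o(|\Omega|).\tag{5.3}
$$
By (2.2) and $N\succeq\varepsilon I$, the symbols of $N-I$, $\ln N$ and $h(H)$ are $O(1/(1+\lambda^2))$. Apply Lemma 4.1 to $h$ at $H$, and to $\ln(1+x)$ at $N-I$. This gives
$$
\begin{aligned}
\operatorname{Tr}h(H_\Omega)+\operatorname{Tr}\ln(N_\Omega)&=\operatorname{Tr}\big(h(H)+\ln N\big)_\Omega+o(|\Omega|)\\
&=-2|\Omega|\Upsilon(\theta)+o(|\Omega|).
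\end{aligned}\tag{5.4}
$$
The second equality follows from (2.4) and $D_\theta=(g(i\Psi)-\theta\Phi)e^{h(i\Psi)}$. Combining (3.1), (5.3) and (5.4), we obtain
$$
|\Omega|^{-1}\ln\Xi_{\theta,\Omega}\to\Upsilon(\theta).\tag{5.5}
$$

*The iterated limit.* Fix a set $G$ for which $\Xi_{\vartheta,G,T}<\infty$ for all large $T$. The process $(Z_j)_{j\in G}$ is of the kind described in Section 2, with $\nu=0$ and $q\#G$ components. Its spectral functions consist of spatial Fourier coefficients of $\Phi,\Psi$, so they are continuous and satisfy (2.2). Applied to this process, (5.5) shows that the inner limit in (1.1) exists.

For the $k$th such set $G$, choose $T\ge k$ so large that $\Xi_{\vartheta,G,T}<\infty$ and $T^{-1}\ln\Xi_{\theta,G,T}$ is within $1/k$ of its limit. Along these windows, (5.5) gives (1.1). ∎

The finite-horizon formula used in [1] requires $\theta\lambda_{\max}(V_\Omega\operatorname{tanc}(\theta L_\Omega))<1$, which is the condition $M_{\theta,\Omega}\succ0$. Theorem 5.1 covers every $\theta$ for which this holds on large windows with a uniform bound $\rho<1$. Indeed, $g_\vartheta\ge g_\theta$ for $\vartheta\ge\theta$, so every $\vartheta\in(\theta,\theta/\rho)$ is then admissible.

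## 6. Sharpness of the Parameter Range

Both examples have $m=q=2$ and
$$
F=\frac{\sqrt2}{1+i\lambda}\begin{bmatrix}u&0\\0&1\end{bmatrix},\qquad|u|=1 .
$$
With $\phi:=2/(1+\lambda^2)$, this gives
$$
\Phi=\phi I,\qquad\Psi=\phi\begin{bmatrix}0&u\\-\bar u&0\end{bmatrix},\qquad\theta\Phi\operatorname{tanc}(\theta\Psi)=\tanh(\theta\phi)I .
$$
Hence (1.2) holds for every $\theta>0$. Let $R_T$ be the operator on $L^2[0,T]$ with kernel $e^{-|t-s|}$. It is a compression of the convolution with symbol $\phi\in(0,2]$, so it is injective and $0\preceq R_T\preceq2I$.

**Proposition 6.1.** *There is a stable, physically realizable network on $\mathbb Z$ for which every $L_\Omega$ is injective and (1.2) holds for all $\theta>0$, but $\Xi_{\theta,G,T}=\infty$ whenever $\theta\ge1$, $T\ge3$ and $G\ne\emptyset$.*

*Proof.* Take $n=2$, $\Theta=J_2$, $\mathcal A=-I$ and $\mathcal B=\sqrt2I$, which satisfy (2.1). Let
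$$
\mathcal S=\operatorname{diag}(u,1),\qquad u=\frac{1+2e^{-i\sigma}}{2+e^{-i\sigma}} .
$$
The Fourier coefficients $u_\ell$ are real, summable and zero for $\ell<0$, with $u_0=1/2$. So $U:=(u_{j-k})_{j,k\in G}$ is triangular with diagonal $1/2$, and its least singular value $\mu$ lies in $(0,1/2]$. We have
$$
V_\Omega=R_T\otimes I,\qquad L_\Omega=R_T\otimes\begin{bmatrix}0&U\\-U^{\rm T}&0\end{bmatrix},
$$
so $L_\Omega$ is injective.

Testing on a constant function shows that the top eigenvalue $\rho$ of $R_T$ is at least $2-2/T$. The operators $V_\Omega$ and $H_\Omega$ have a common eigenvector with eigenvalues $\rho$ and $\rho\mu$. By Lemma 3.1, a finite QEF requires
$$
\tanh(\theta\rho\mu)/\mu<1 .\tag{6.1}
$$
The left side decreases in $\mu$. For $\theta\ge1$ and $T\ge3$, it is therefore at least $2\tanh(2/3)>1$. ∎

This example also shows that (5.1) can be an equality. For growing intervals $G$, the entries of $U^{-1}$ include more and more Taylor coefficients of $(2+z)/(1+2z)$. These are unbounded, so $\mu\to0$. As $T\to\infty$ too, the left side of (6.1) tends to $2\theta$. Hence $\theta_c=\theta_*=1/2$.

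Adding finiteness of the QEF to the hypotheses of [1] does not suffice either, as the next result shows. Its proof is in the Appendix.

**Proposition 6.2.** *There are a stable, physically realizable network and numbers $\theta,\delta>0$ such that (1.2) holds, every $L_\Omega$ is injective and every $\Xi_{\theta,\Omega}$ is finite, but for every finite nonempty $G$,*
$$
\liminf_{T\to\infty}\frac{\ln\Xi_{\theta,G,T}}{T\#G}\ge\Upsilon(\theta)+\delta .
$$

By Theorem 5.1, this $\theta$ equals $\theta_c$.

## 7. Conclusion

For a stable network with vacuum inputs in its invariant state, the growth rate formula (1.1) holds on the whole interval $0<\theta<\theta_c$. It follows from Mehler's formula and the resolvent identity (4.1). The formula never holds above $\theta_c$ and can fail at $\theta_c$. The frequency-domain condition (1.2) is necessary for $\theta<\theta_c$ but not sufficient, because it misses eigenvalues created by the boundary of the window.

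## Appendix. Proof of Proposition 6.2

**The network.** Take uncoupled sites, each a cascade of two cavities with variables $(\xi_1,\xi_2,\eta_1,\eta_2)$. Let $\Theta=J_4$, $Z_j=(\xi_2,\eta_1)^{\rm T}$ and
$$
\mathcal A=I_2\otimes a,\qquad\mathcal B=I_2\otimes b,\qquad a=\begin{bmatrix}-1&0\\2&-1\end{bmatrix},\qquad b=\sqrt2\begin{bmatrix}1\\-1\end{bmatrix}.
$$
Since $a+a^{\rm T}+bb^{\rm T}=0$, condition (2.1) holds. The transfer function is that of Section 6 with $u=(1-i\lambda)/(1+i\lambda)$. The QEF factorises over sites, so we take $\nu=0$ and $\Omega=[0,T]$, with projection $P_T$.

For $T\le\infty$, let $C_T$ be causal convolution with $2te^{-t}$ on $L^2[0,T]$. Its symbol is $\phi u$. Then
$$
V_\Omega=R_T\oplus R_T,\qquad L_\Omega=\begin{bmatrix}0&C_T\\-C_T^*&0\end{bmatrix},\qquad(1+\partial_t)^2C_T=(1-\partial_t)^2C_T^*=2I .
$$
In particular, $L_\Omega$ is injective. Put
$$
Y_T:=C_TC_T^*,\qquad K_T:=g_\theta(\sqrt{Y_T})-\theta R_T .
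$$
For finite $T$, time reversal exchanges $C_T$ and $C_T^*$ and fixes $R_T$. So $M_{\theta,\Omega}$ is unitarily equivalent to $K_T\oplus K_T$.

By causality, $Y_T$ is the compression of $Y_\infty$. Set
$$
y_k:=(\pi k/\theta)^2,\qquad r_k:=(y_k+Y_T)^{-1},\qquad E:=(I-P_T)Y_\infty P_T .
$$
The partial fraction expansion $g_\theta(\sqrt y)=1+2\sum_{k\ge1}\big(1-y_k/(y_k+y)\big)$ and the algebraic identity (4.1) give
$$
K_T-P_TK_\infty P_T=2\sum_{k\ge1}y_k\,r_kE^*(y_k+Y_\infty)^{-1}Er_k\succeq0 .\tag{A.1}
$$

**Choice of $\theta$.** We have $K_\infty\succeq(1-2\theta)I$. Suppose that $K_\infty\succeq0$ for all $\theta$. Then $K_T\succeq0$ by (A.1). Dividing by $\theta$ and letting $\theta\to\infty$ gives $R_T\preceq\sqrt{Y_T}$. This is false for small $T$, since $\|R_T\|\ge Te^{-T}$ and $\|C_T\|\le T^2$. By continuity, we can fix $\theta>0$ with $\min\operatorname{spec}K_\infty=0$.

**Finiteness.** By (A.1), $K_T\succeq0$. Suppose that $K_Tv=0$ with $v\ne0$ and $T<\infty$. Then (A.1) forces $Er_kv=0$ for all $k$. The function $E(y+Y_T)^{-1}v$ is holomorphic in $1/y$ near zero and vanishes at every $y=y_k$. Hence $EY_T^jv=0$ for all $j\ge0$.

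The closed span of the vectors $Y_T^jv$ contains an eigenvector $w$ of the compact injective operator $Y_T$, with eigenvalue $\beta>0$. Since $Ew=0$, its extension by zero satisfies $Y_\infty w=\beta w$. Thus $\beta(1-\partial_t^2)^2w=4w$ on $(0,\infty)$, while $w$ vanishes beyond $T$. This forces $w=0$, a contradiction. As $K_T-I$ is compact, $K_T\succ0$, and the QEF is finite by Lemma 3.1.

**An exponentially small eigenvalue.** The kernel of $H$ decays exponentially, so its off-diagonal block for the half-line is Hilbert–Schmidt. Estimate (4.2) applies to this projection as well. It shows that $K_\infty$ is a compact perturbation of the half-line compression of the convolution with symbol $g_\theta(\phi)-\theta\phi$. This symbol is at least some $\varepsilon>0$. Hence $0$ is an isolated eigenvalue of $K_\infty$ of finite multiplicity. Let $f$ be a unit eigenvector.

For large $\tau$, the projection $P_\tau$ is injective on $\ker K_\infty$. Then $K_\infty+P_\tau$ is injective with essential spectrum in $[\varepsilon,\infty)$, so it is invertible, and
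$$
f=(K_\infty+P_\tau)^{-1}P_\tau f .
$$

Following Combes and Thomas [12], write $K^{(\delta)}:=e^{\delta t}Ke^{-\delta t}$. By Young's inequality, $\|K^{(\delta)}-K\|\to0$ as $\delta\to0$ for $K=R_\infty,C_\infty,C_\infty^*$. This property passes to sums and products, to inverses by the Neumann series, and to holomorphic functions by Cauchy's formula. It therefore holds for $Y_\infty$ and $(K_\infty+P_\tau)^{-1}$.

Fix $\delta>0$ so small that $e^{\delta t}f\in L^2$ and $\|Y_\infty^{(\delta)}-Y_\infty\|\le y_1/2$. Then $\|r_k^{(\delta)}\|\le2/y_k$ for all $T$, and so
$$
\|Er_kP_Tf\|\le e^{-\delta T}\|Y_\infty^{(\delta)}\|\,\|r_k^{(\delta)}\|\,\|e^{\delta t}f\|\le ce^{-\delta T}/y_k .
$$
Also, $K_\infty f=0$ gives
$$
\langle P_Tf,K_\infty P_Tf\rangle\le\|K_\infty\|\,\|(I-P_T)f\|^2=O(e^{-2\delta T}).
$$
Testing (A.1) on $P_Tf$ now shows that the least eigenvalue $\mu_T$ of $M=M_{\theta,\Omega}$ is $O(e^{-2\delta T})$.

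**The rate.** Obtain $M'$ from $M$ by replacing one eigenvalue $\mu_T$ with $1$. Here $N=g_\theta(H)-\theta V\succeq\varepsilon I$, and Lemma 4.1 gives $\|M'-N_\Omega\|_1=o(T)$. By concavity of $\ln\det$,
$$
\begin{aligned}
\operatorname{Tr}\ln M=\ln\mu_T+\operatorname{Tr}\ln M'&\le\ln\mu_T+\operatorname{Tr}\ln(N_\Omega)+\operatorname{Tr}\big((N_\Omega)^{-1}(M'-N_\Omega)\big)\\
&\le-2\delta T+\operatorname{Tr}\ln(N_\Omega)+o(T).
\end{aligned}
$$
Relation (5.4) still applies, since it uses only (2.2) and $N\succeq\varepsilon I$. With (3.1), it gives $\ln\Xi_{\theta,\Omega}\ge T(\Upsilon(\theta)+\delta)+o(T)$. ∎
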